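\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\St}{\mathsf{K}}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Pack}{Pack}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Private Learning with Too Few Public Samples:\\ Packing Bounds and the Kakeya Problem}
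\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under pure differential privacy, the cost of learning a class of Gaussians in $\R^d$ is governed by its packing number, and $d+1$ public samples remove this dependence. We ask what governs the cost when there are only $m\le d$ public samples. The packing lower bound extends to this setting: count the separated Gaussians that fit in a convex body, discounting each by the $m$-th power of the fraction of the body that it occupies.

We determine exactly when this bound is tight. Consider classes with bounded means, standard deviations in $[\sigma,1]$, and at most $j$ thin directions. For $m\ge1$, the bound gives the private sample complexity of every such class, up to a constant factor and an additive $o(\log(1/\sigma))/\eps$, if and only if $j\le2$ or $m\ge d-2$. Tightness for one public sample in $\R^3$ already implies the three-dimensional Kakeya conjecture for Minkowski dimension. Our proof uses the theorem of Wang and Zahl as the base of an induction on the dimension and on the number of samples. For the class of all bounded Gaussians we also obtain the whole trade-off: the cost has order $(d+1-m)^2\log(1/\sigma)/\eps$ for $m<d$, and $\log\log(1/\sigma)/\eps$ for $m=d$.
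\end{abstract}

\section{Introduction}

Pure differential privacy (DP)~\cite{DMNS06} charges a learner for not knowing where its data lies. Suppose that a Gaussian has its mean in the unit ball and its standard deviations between $\sigma$ and $1$. It can be learned non-privately from a number of samples that does not depend on $\sigma$, whereas an $\eps$-DP learner needs $\Omega(\log(1/\sigma)/\eps)$ samples. The cause is well understood. For an arbitrary class of Gaussians, the packing argument~\cite{HT10} and private hypothesis selection~\cite{BKSW19} show that the cost at constant accuracy is essentially the logarithm of the packing number, divided by $\eps$.

A little public data changes this. Bie, Kamath, and Singhal~\cite{BKS22} showed that $d+1$ public samples remove all dependence on $\sigma$ in $\R^d$. Ben-David, Bie, Canonne, Kamath, and Singhal~\cite{BBCKS23} showed that the role of public samples is to cut the class down to a finite list, and proved that $d-1$ of them cannot do so for unbounded Gaussians. Their hard instance crowds many flat Gaussians into one box, so that $d-1$ points of the box are a plausible sample from many of them.

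These results are about the point at which the cost disappears. An analyst who has fewer public samples, and who knows that the target belongs to some structured class, has no counterpart of the packing number to consult. The hard instance of~\cite{BBCKS23} suggests one, and leads to the following question.
\begin{quote}\itshape
When there are too few public samples to locate a Gaussian, is crowding into a box the only thing that can make private learning expensive?
\end{quote}
We answer it for every dimension and every number of public samples.

\subsection{Our contributions}

Let $B_q$ be the one-standard-deviation ellipsoid of a Gaussian $q$. Define the \emph{discounted packing number} of a class $\cQ$ by
\begin{equation}\label{eq:pack}
\Pack_m(\cQ)\coloneqq\sup_{\cP,\,V}\ \sum_{q\in\cP:\ B_q\subseteq V}\left(\frac{\vol(B_q)}{\vol(V)}\right)^m,
\end{equation}
where $\cP$ ranges over packings of $\cQ$ in total variation distance and $V$ over convex bodies. For $m=0$ this is the packing number. The hard class of~\cite{BBCKS23} has about $\sigma^{-d}$ separated members, each occupying a $\sigma$ fraction of a box, so it has $\Pack_{d-1}=\Omega(1/\sigma)$. A short argument shows that with $m$ public samples, every class requires $(\log\Pack_m(\cQ)-O(1))/\eps$ private samples. Our main result says when nothing else is required. Call a principal direction of a Gaussian \emph{thin} if its variance is below a fixed small constant.

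\begin{theorem}[When packing is the only obstruction (Informal; see Theorem~\ref{thm:main})]
Fix $d,m\ge1$, and consider classes $\cQ$ of Gaussians in $\R^d$ with bounded means, standard deviations in $[\sigma,1]$, and at most $j$ thin directions.
\begin{enumerate}
\item If $j\le2$ or $m\ge d-2$, every such class can be learned from $m$ public samples and
\[
\frac{O(\log\Pack_m(\cQ))+o(\log(1/\sigma))}{\eps}
\]
private samples.
\item In every other case, some such class has $\Pack_m(\cQ)=O(1)$ and needs $\Omega(\log(1/\sigma)/\eps)$ private samples.
\end{enumerate}
\end{theorem}

The first part covers all classes when $m\ge d-2$. For every $d$ and $m$, it also covers linear regression with a Gaussian design and two responses, under arbitrary constraints on the coefficients and the noise covariance. By the second part, three responses are too many.

The first part contains a well-known problem of geometric measure theory.

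\begin{theorem}[One public sample and the Kakeya problem (Informal; see Proposition~\ref{prop:kakeya})]
Tightness of the packing bound for $d=3$ and $m=1$ implies that every Kakeya set in $\R^3$ has Minkowski dimension $3$.
\end{theorem}

That statement was proved by Wang and Zahl~\cite{WZ25}. We use their volume estimate for tubes in $\R^3$ as a black box. Our work is to derive from it an estimate for $m$-tuples of points in any dimension (Theorem~\ref{thm:planks} and Corollary~\ref{cor:union}).

Finally, for the class of all bounded Gaussians the packing bound is tight for every $m$. In effect, each public sample removes one dimension.

\begin{theorem}[The value of each public sample (Informal; see Theorem~\ref{thm:full})]
As $\sigma\to0$, learning all Gaussians with bounded means and standard deviations in $[\sigma,1]$ takes
\[
\Theta\left(\frac{(d+1-m)^2\log(1/\sigma)}{\eps}\right)\ \text{ private samples if } m<d,
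\qquad
\Theta\left(\frac{\log\log(1/\sigma)}{\eps}\right)\ \text{ if } m=d .
\]
\end{theorem}

\subsection{Technical overview}

\paragraph{From learning to densities.} By hypothesis selection, it suffices to produce a short list from the public samples. By the minimax theorem, we may assume that the target is drawn from a known prior. The list is then short if the marginal density of the public samples is typically small. We show that this density can be large only when the prior is concentrated in a convex body.

\paragraph{Reduction to two responses.} After $d-2$ samples, the target is known up to bounded distortion in all but two directions. Rescaling leaves a regression problem with two responses. With one covariate and one sample, this is a problem about tubes in $\R^3$, to which the theorem of Wang and Zahl applies.

\paragraph{Two views of one sample.} To add a covariate, we restrict the design to a random hyperplane. To add a sample, we condition on one of the samples. In either case the induction hypothesis provides a convex body that explains the density. The difficulty is that this body depends on the hyperplane or on the sample, while~\eqref{eq:pack} allows only fixed bodies. We therefore apply the hypothesis twice to the same data, and compare the cross-sections of the two bodies, which are ellipses in the plane of responses. In each possible relative position, either the density is small, or the data confines the target to a smaller body that depends on the target alone. In the latter case we rescale and start again, which can happen only boundedly many times.

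\paragraph{Three responses.} With three responses, the samples can satisfy a polynomial identity that no convex body detects. We use lines on a quadric when $m=1$, and coefficient matrices with a symmetric block when $m\ge2$.

\subsection{Related work}

The closest work is~\cite{BBCKS23}, from which we take the model, the use of list learning, and the flat Gaussians. That paper and~\cite{BKS22} ask whether a finite private sample suffices for unbounded Gaussians. The dependence on parameter bounds without public data is studied in~\cite{KV18,KLSU19,BKSW19,HKMN23}. We know of no earlier bounds for arbitrary classes of Gaussians between these two regimes. The public-private model comes from classification~\cite{BNS16,ABM19}. Lower bounds for mean estimation and regression with public data~\cite{STU25} concern the dependence on accuracy and dimension. The cost studied here is specific to strong notions of privacy: under approximate DP, Gaussians need no parameter bounds~\cite{AAK21}, and indeed every learnable class is privately learnable~\cite{AAB26}.

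On the geometric side, $\Pack_1$ is the quantity in the convex form of Wolff's axioms~\cite{Wol95,WZ25}. The planar estimate for tubes is due to C\'ordoba~\cite{Cor77}, and the case of one thin direction is a relative of Marstrand's projection theorem~\cite{Mar54}. We borrow from~\cite{WZ25} the ideas of grouping a family greedily into convex sets and rescaling the groups. The use of two transverse strips in Proposition~\ref{prop:induct} is the standard bilinear Kakeya argument in the plane. It is known that quadrics in $\R^4$ defeat the convex axioms~\cite{GZ18,Zah25}, and Proposition~\ref{prop:quadric} is a version of that example.

\subsection{Limitations}

\paragraph{Asymptotics.} We fix the dimension and let $\sigma\to0$. We give no rate for the $o(\log(1/\sigma))$ term, and our learners are not claimed to be efficient.

\paragraph{Accuracy.} We work at constant error. A second round of hypothesis selection reaches any smaller error, at an additional cost that does not depend on $\sigma$.

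\paragraph{Beyond convex bodies.} Where the packing bound fails, we do not offer a replacement. Our examples suggest allowing semialgebraic sets of $m$-tuples in place of $V^m$.

\section{Preliminaries}

\subsection{Notation}

\paragraph{Constants.} Throughout, $\eps\in(0,1]$, $\sigma\to0$, and $L\coloneqq\log(1/\sigma)$. The constants $c,C>0$ and those in $O(\cdot)$ and $\asymp$ may depend on $d$, $m$, and other fixed parameters, but not on $\sigma$ or $\eps$. The symbol $C_0$ denotes an absolute constant. Matrix norms are operator norms. For $y\in\R^k$, we write $\hat y\coloneqq(y,1)\in\R^{k+1}$.

\paragraph{Classes of Gaussians.} For $q=\cN(\mu,\Sigma)$, let $B_q\coloneqq\{\mu+\Sigma^{1/2}v:|v|\le1\}$. Let
\[
\cG_\sigma\coloneqq\{\cN(\mu,\Sigma)\text{ on }\R^d:\ |\mu|\le1,\ \sigma^2I\preceq\Sigma\preceq I\}.
\]
A \emph{family} consists of nonempty classes $\cQ_\sigma\subseteq\cG_\sigma$ indexed by $\sigma\to0$. It has \emph{at most $j$ thin directions} if, for some fixed $c>0$, every covariance in it has at least $d-j$ eigenvalues that are at least $c$. All the quantities we study are affine invariant. So we also allow the bounds $|\mu|\le C$ and $c\sigma^2I\preceq\Sigma\preceq CI$, which a dilation restores to the above form while changing $L$ by $O(1)$.

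\paragraph{Packings.} A set of distributions is \emph{$\alpha$-separated} if its pairwise total variation distances exceed $\alpha$. A \emph{packing} is a $\frac15$-separated set. This completes the definition~\eqref{eq:pack}.

Say that $\cN(\mu,\Sigma)$ is \emph{$R$-close} to $\cN(\mu',\Sigma')$ if $R^{-1}\Sigma'\preceq\Sigma\preceq R\Sigma'$ and $|\Sigma'^{-1/2}(\mu-\mu')|\le R$. The first part of the next fact follows by taking one-dimensional projections, and the second by affine invariance and compactness.

\begin{fact}\label{fact:local}
Gaussians at distance at most $\frac15$ are $O(1)$-close. For fixed $R$ and $\alpha$, the Gaussians that are $R$-close to a given one have an $\alpha$-cover of size $O(1)$.
\end{fact}

In particular, by greedy colouring, an $\alpha$-separated set of Gaussians is a union of $O(1)$ packings.

\paragraph{Regression Gaussians.} For $M\in\R^{j\times(d-j+1)}$ with bounded entries and $0<\tau\le1$, let $G(M,\tau)$ be the law of $(y,M\hat y+\tau g)$, where $(y,g)\sim\cN(0,I_d)$. Its covariance has $d-j$ eigenvalues of order $1$ and $j$ of order $\tau^2$. Its ellipsoid has volume $\asymp\tau^j$ and contains the graph of $y\mapsto M\hat y$ over the unit ball. By conditioning on $y$, we have $\tv(G(M,\tau),G(M',\tau'))>\frac15$ if $\tau'\ge10\tau$. The same holds if $\tau'=\tau$ and some entry of $M-M'$ has absolute value at least $C_1\tau$, for a suitable constant $C_1$.

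\subsection{Public-private learning}

\begin{definition}[Public-private learner~\cite{BBCKS23}]
A \emph{public-private learner} for $\cQ$ takes $m$ public and $n$ private points. For every value of the public points, changing one private point changes the probability of any set of outputs by a factor of at most $e^\eps$. When all points are drawn i.i.d.\ from some $q\in\cQ$, the output is within distance $\frac1{10}$ of $q$ with probability at least $\frac9{10}$. We write $n_m(\cQ)$ for the least possible $n$.
\end{definition}

The following is pure DP hypothesis selection, run on a list computed from the public points.

\begin{fact}[Lists give learners~\cite{BKSW19,AAK21,BBCKS23}]\label{fact:list}
Suppose that a randomized rule maps $m$ samples from any $q\in\cQ$ to a list of at most $\ell$ distributions, which with probability at least $0.95$ has a member within distance $0.01$ of $q$. Then $\eps\,n_m(\cQ)\le C_0(1+\log\ell)$.
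\end{fact}

\subsection{Convex bodies and tubes}

We use John's theorem freely: a convex body lies between two concentric homothetic ellipsoids of comparable size.

\begin{lemma}[Padding]\label{lem:pad}
Appending an independent $\cN(0,1)$ coordinate to every member of $\cQ$ leaves $n_m$ unchanged, and multiplies $\Pack_m$ by $O(1)$.
\end{lemma}
\begin{proof}
A learner can add or discard the coordinate itself. If $V\subseteq\R^{d+1}$ contains the ellipsoids of some padded Gaussians, then its section $V'$ at height $0$ contains the original ellipsoids. Since $V$ has a point at height $1$, we have $\vol(V)\ge\vol(V')/(d+1)$.
\end{proof}

\begin{lemma}[Cross-sections]\label{lem:section}
Let $V\subseteq\R^k\times\R^j$ be a convex body that contains the graph of $y\mapsto N\hat y$ over the unit ball. Let $V_0\coloneqq\{z:(0,z)\in V-V\}$. Then $\vol(V_0)\le C\vol(V)$. If $V$ also contains the graph of $y\mapsto M\hat y$ over the unit ball, every column of $M-N$ lies in $2V_0$.
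\end{lemma}
\begin{proof}
The sum of the first graph and $\{0\}\times V_0$ has volume $\asymp\vol(V_0)$. It lies in $V+V-V$, which has volume $O(\vol(V))$. For the second claim, $V_0$ is convex and symmetric, and contains $(M-N)\hat y$ for $y=0,e_1,\dots,e_k$.
\end{proof}

An \emph{$a$-tube} is the $a$-neighbourhood of a unit segment.

\begin{fact}[The Kakeya estimate in $\R^3$; Wang and Zahl~\cite{WZ25}]\label{fact:wz}
For every $\gamma>0$ there is $\eta>0$ such that the following holds for all small $a$. Let $\mathbb T$ be a finite family of $a$-tubes in the unit ball of $\R^3$, such that every convex set $V$ contains at most $a^{-2-\eta}\vol(V)$ of them. If measurable sets $Y(T)\subseteq T$ satisfy $\sum_T\vol(Y(T))\ge a^\eta\sum_T\vol(T)$, then
\[
\vol\Big(\bigcup_T Y(T)\Big)\ge a^\gamma\sum_T\vol(T).
\]
\end{fact}

This is often stated for essentially distinct tubes. The hypothesis lets one pass to such a subfamily at the cost of a factor $O(a^{-\eta})$.

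\section{The connection to packing}

The following is our main result.

\begin{theorem}[When packing is the only obstruction]\label{thm:main}
Fix $d,m\ge1$ and $0\le j\le d$.
\begin{enumerate}
\item Every nonempty $\cQ\subseteq\cG_\sigma$ satisfies $\eps\,n_m(\cQ)\ge\log\Pack_m(\cQ)-O(1)$.
\item If $\min\{j,d-m\}\le2$, every family with at most $j$ thin directions satisfies
\[
\eps\,n_m(\cQ_\sigma)\le C_0\log\Pack_m(\cQ_\sigma)+o(L).
\]
\item If $\min\{j,d-m\}\ge3$, some family with at most three thin directions satisfies
\[
\Pack_m(\cQ_\sigma)=O(1)\qquad\text{and}\qquad\eps\,n_m(\cQ_\sigma)\ge L/2-O(1).
\]
\end{enumerate}
\end{theorem}

We prove the first part here, the second in Sections~\ref{sec:planks} and~\ref{sec:learners}, and the third in Section~\ref{sec:lower}. All our lower bounds come from one form of the packing argument.

\begin{lemma}[Packing with public samples]\label{lem:lower}
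Let $\cP\subseteq\cQ$ be a finite packing. Let $\Omega\subseteq(\R^d)^m$ satisfy $q^m(\Omega)\ge\frac12$ for all $q\in\cP$. Then
\[
e^{\eps\,n_m(\cQ)}\ge\frac{c}{\vol(\Omega)}\sum_{q\in\cP}\vol(B_q)^m.
\]
\end{lemma}
\begin{proof}
Take a learner with $n$ private samples, and fix any private dataset. Let $\kappa_q(x)$ be the probability that, on this dataset and the public points $x$, its output is within $\frac1{10}$ of $q$. Since $\cP$ is a packing, $\sum_q\kappa_q(x)\le1$. The density of $q$ is at most $C/\vol(B_q)$, so group privacy gives
\[
\frac9{10}-\frac12\le e^{\eps n}\int_\Omega q^m(x)\kappa_q(x)\,dx\le\frac{Ce^{\eps n}}{\vol(B_q)^m}\int_\Omega\kappa_q(x)\,dx.
\]
Multiply by $\vol(B_q)^m$ and sum over $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $\cP$ be a packing whose ellipsoids lie in $V$, and fix $v\in V$. The $R$-fold dilate of each $B_q$ about its centre lies in $V'\coloneqq v+(R+1)(V-V)$. For a large constant $R$, we may apply Lemma~\ref{lem:lower} to $\Omega=(V')^m$, whose volume is $O(\vol(V)^m)$.
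\end{proof}

\section{A Kakeya estimate for many samples}\label{sec:planks}

This section concerns regression with $k\ge1$ covariates and two responses.

\begin{definition}[Planks]
A \emph{plank} is a pair $K=(M,S)$, where $M\in\R^{2\times(k+1)}$ and $S$ is a positive definite $2\times2$ matrix. Its \emph{size} is $|K|\coloneqq\sqrt{\det S}$. A \emph{sample} from $K$ is a pair $(y,z)$ with $y\sim\cN(0,I_k)$ and $z\sim\cN(M\hat y,S)$ given $y$. We write $\varphi_K$ for its density with respect to $\cN(0,I_k)\otimes\text{Lebesgue}$, and use this reference measure for all densities of samples. For a plank $W=(N,F)$, we write
\[
K\sqsubseteq W\qquad\text{if}\qquad S+(M-N)(M-N)^\top\preceq F.
\]
\end{definition}

Equivalently, $K\sqsubseteq W$ if the second moment matrix of $z-N\hat y$ under $K$ is at most $F$. \emph{Rescaling by $W$} is the map $(y,z)\mapsto(y,F^{-1/2}(z-N\hat y))$. It acts on planks, preserves $\sqsubseteq$, divides sizes by $|W|$, multiplies the density of each sample by $|W|$, and sends $W$ to $U\coloneqq(0,I)$.

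All objects below are indexed by a sequence $\sigma\to0$. For nonnegative random variables, $A\lesssim B$ means that $\Pr[A>\sigma^{-\gamma}B]\to0$ for every fixed $\gamma>0$. Equivalently, $A\le\sigma^{-o(1)}B$ with probability tending to $1$, for some deterministic $o(1)$. We write $A\approx B$ if $A\lesssim B\lesssim A$. Such a relation holds \emph{on an event} if the probability that the event occurs and the inequality fails tends to $0$. An event is \emph{substantial} if its probability is bounded away from $0$.

A random plank $K$ is \emph{admissible} if it takes finitely many values, and there are a deterministic plank $W_0$ and a constant $C$ such that always $K\sqsubseteq W_0$ and $|K|\ge\sigma^C|W_0|$. It is \emph{normalized} if $W_0=U$, which we can arrange by rescaling. Let $X=(X_1,\dots,X_m)$ consist of samples from $K$ that are independent given $K$. We write $f$ for marginal and conditional densities of these samples, so that $f(x)=\E\prod_i\varphi_K(x_i)$.

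\begin{theorem}[Density bound for planks]\label{thm:planks}
Fix $k,m\ge1$. Let $K$ be admissible, and let $\Lambda=\Lambda_\sigma$ satisfy
\begin{equation}\label{eq:axiom}
\Pr[K\sqsubseteq W]\le\Lambda|W|^m\qquad\text{for every plank }W.
\end{equation}
Then $f(X)\lesssim\Lambda$.
\end{theorem}

Denote this statement by $\St(k,m)$. It follows by induction from Propositions~\ref{prop:base} and~\ref{prop:induct}. If it fails, then for some $\gamma>0$ and along a subsequence there is a \emph{$\gamma$-counterexample}: an admissible $K$ that satisfies~\eqref{eq:axiom} and has $f(X)\gtrsim\sigma^{-\gamma}\Lambda$ on a substantial event. Rescaling preserves counterexamples. If $K$ is normalized, then $\Lambda\ge1$, by taking $W=U$.

\subsection{Grouping planks}

We record four observations that we use repeatedly.

First, a statement proved for all admissible sequences holds uniformly once the constant $C$ is fixed, since we may pick a nearly worst instance for each $\sigma$. We may therefore apply it to conditional laws.

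Second, if $Y$ has density $h$, and $g\ge0$ has integral at most $1$, then $\E[g(Y)/h(Y)]\le1$. Hence
\begin{equation}\label{eq:markov}
g(Y)\lesssim h(Y).
\end{equation}
This applies equally to conditional densities and to discrete variables.

Third, if $W=(N,F)$ is a function of $K$ with $K\sqsubseteq W$, then $\E|F^{-1/2}(z-N\hat y)|^2\le2$. Hence
\begin{equation}\label{eq:inside}
\varphi_W(X_i)\gtrsim1/|W|.
\end{equation}

Fourth, call a random variable $Z$ \emph{listable} if, with probability tending to $1$, it belongs to a list of $\sigma^{-o(1)}$ values computed from $X$. The list may also use auxiliary randomness $u$ that is independent of $(K,X)$. Listability on an event is defined in the same way. For discrete $Z$, listability is equivalent to $\Pr(Z\mid X,u)\gtrsim1$, where the left side is the posterior probability of the realized value. Indeed, one direction is~\eqref{eq:markov} with $g$ uniform on the list, and for the other we list the values of large posterior probability. A function of $X$, $u$, and two listable variables is listable. If $Z$ is a function of $K$, then $u$ does not affect its posterior.

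\begin{lemma}[Grouping]\label{lem:group}
Assume $\St(k,m)$. For every admissible $K$ there is a plank $W$, a function of $K$, such that $K\sqsubseteq W$, $W$ is listable, and
\[
f(X)\approx\pi(W)/|W|^m,
\]
where $\pi$ is the probability mass function of $W$.
\end{lemma}
\begin{proof}
Normalize $K$. We assign its values to groups greedily. At step $i$, let
\[
\Lambda_i\coloneqq\sup_W\frac{\Pr[K\sqsubseteq W\text{ and $K$ is unassigned}]}{|W|^m}\le\sigma^{-Cm}.
\]
Choose a plank that attains at least half of this supremum, and assign to it all unassigned values that it contains in the sense of $\sqsubseteq$. (Taking the first suitable plank with rational entries makes the choice measurable in any parameters.) This defines $W$ after finitely many steps.

Let $Z\coloneqq\lceil\log_2\Lambda_i\rceil$ if $K$ is assigned at step $i$. Then $2^Z\le4\pi(W)/|W|^m$. By considering the first step at which a value $\zeta$ of $Z$ occurs, we get
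\[
\Pr[K\sqsubseteq W',\,Z=\zeta]\le2^\zeta|W'|^m\qquad\text{for all }W'.
\]
In particular $\Pr[Z=\zeta]\le2^\zeta$. So, outside an event of probability $O(\sigma)$, $Z$ takes one of $O(L)$ values, and it is listable. Applying $\St(k,m)$ conditionally on $Z$ gives $f(X\mid Z)\lesssim2^Z/\Pr(Z)$. Therefore
\[
f(X)\lesssim f(X)\Pr(Z\mid X)=\Pr(Z)f(X\mid Z)\lesssim\pi(W)/|W|^m.
\]
In the other direction, \eqref{eq:markov} and~\eqref{eq:inside} show that the joint density of $(W,X)$ satisfies
\[
f(X)\Pr(W\mid X)\gtrsim\pi(W)\prod_i\varphi_W(X_i)\gtrsim\pi(W)/|W|^m.
\]
Together, the last two displays give the formula for $f(X)$ and $\Pr(W\mid X)\gtrsim1$.
\end{proof}

\begin{lemma}[Restriction]\label{lem:restrict}
Let $K$ be a $\gamma$-counterexample and $Z$ a function of $K$. Suppose that on some substantial event, $Z$ is listable and $f(X)\gtrsim\sigma^{-\gamma}\Lambda$. Then, for some value $\zeta$ that $Z$ takes on this event, the law of $K$ given $Z=\zeta$ is a $\gamma$-counterexample.
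\end{lemma}
\begin{proof}
The conditional law satisfies~\eqref{eq:axiom} with $\Lambda/\Pr(\zeta)$ in place of $\Lambda$. On the event, we have
\[
f(X\mid Z)=f(X)\Pr(Z\mid X)/\Pr(Z)\gtrsim\sigma^{-\gamma}\Lambda/\Pr(Z).
\]
Choose $\zeta$ by averaging.
\end{proof}

\subsection{One covariate and one sample}

\begin{proposition}\label{prop:base}
$\St(1,1)$ holds.
\end{proposition}
\begin{proof}
Take a normalized $\gamma$-counterexample $K=(M,S)$. The least eigenvalue of $S$ lies in one of $O(L)$ dyadic ranges. By Lemma~\ref{lem:restrict}, we may assume that it lies in $[a^2,4a^2]$ for a deterministic $a\ge\sigma^C$. For a large constant $R_0$, the set
\[
H\coloneqq\{(y,z)\in\R^3:\ |y|\le R_0,\ f(y,z)\ge\sigma^{-\gamma/2}\Lambda\}
\]
has $\Pr[X\in H]\ge c$. Since $f$ integrates to $1$,
\begin{equation}\label{eq:smallH}
\vol(H)\le C\sigma^{\gamma/2}/\Lambda.
\end{equation}

\emph{A random tube in the plank.} Let $M'\coloneqq M+S^{1/2}G$, where $G$ is an independent $2\times2$ standard Gaussian matrix. Let $X'\coloneqq(y,M'\hat y+ag)$, with $(y,g)$ an independent standard Gaussian. Given $K$ and $y$, the response of $X'$ has law $\cN(M\hat y,(1+y^2)S+a^2I)$. For $|y|\le R_0$ this covariance lies between $S$ and $CS$, so the density is at least a constant times that of $\cN(M\hat y,S)$. Hence $\Pr[X'\in H]\ge c$.

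For a large constant $R\ge R_0$, this remains true if we also require $\|G\|,|g|\le R$. From now on, condition on $\|G\|\le R$, and put
\[
T(M')\coloneqq\{(y,z):\ |y|\le R,\ |z-M'\hat y|\le Ra\}.
\]
Given $M'$, the Lebesgue density of $X'$ is $O(a^{-2})$. Thus
\begin{equation}\label{eq:shade}
\E\,\vol(T(M')\cap H)\ge ca^2.
\end{equation}
Comparing with~\eqref{eq:smallH} gives $a^2\le\Lambda a^2\le C\sigma^{\gamma/2}$. In particular, $\Lambda a^2\le1$ and $\log(1/a)\asymp L$.

\emph{The tube avoids small convex sets.} We claim that every convex body $V$ satisfies
\begin{equation}\label{eq:tubes}
\Pr[T(M')\subseteq V]\le CL\Lambda\vol(V).
\end{equation}
We may assume that $T(N)\subseteq V$ for some $N$ with $\|N\|\le R+1$. By Lemma~\ref{lem:section} and John's theorem, there is $F\succeq a^2I$ with $\sqrt{\det F}\le C\vol(V)$ such that $T(M')\subseteq V$ implies $(M'-N)(M'-N)^\top\preceq F$. We bound the probability of the latter event without the conditioning on $G$, which costs a constant factor.

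Let $\lambda=\lambda(K)$ be the least positive number with $K\sqsubseteq(N,\lambda^2F)$. Then $\lambda\le C/a$, and~\eqref{eq:axiom} gives $\Pr[\lambda\le s]\le\Lambda s^2\sqrt{\det F}$. Given $K$, choose $\xi$ such that
\[
\xi^\top F\xi=1\quad\text{and}\quad v+|b|^2=\lambda^2,\qquad\text{where } v\coloneqq\xi^\top S\xi,\quad b\coloneqq(M-N)^\top\xi.
\]
Our event requires $(M'-N)^\top\xi\sim\cN(b,vI_2)$ to lie in the unit disc. For $\lambda\ge4$ this has probability $O(\lambda^{-2})$. That is clear if $v\ge\lambda^2/4$. Otherwise $|b|\ge\lambda/2\ge2$, and the density on the disc is at most $e^{-|b|^2/(8v)}/(2\pi v)=O(|b|^{-2})$. Summing over the $O(L)$ dyadic ranges of $\lambda$ gives
\[
\E\min\{1,C\lambda^{-2}\}\le CL\Lambda\sqrt{\det F},
\]
which proves~\eqref{eq:tubes}.

\emph{Sampling.} Draw $t\coloneqq\lceil1/(\Lambda a^2)\rceil$ independent copies of $T(M')$. They lie in a fixed ball. By John's theorem and discretization, there is a fixed collection of $a^{-O(1)}$ boxes such that each convex subset of this ball that contains a tube lies in a box of comparable volume. By~\eqref{eq:tubes}, a Chernoff bound, and a union bound, with probability tending to $1$ every convex $V$ contains at most $CL\vol(V)/a^2$ of the copies. By~\eqref{eq:shade}, with probability bounded away from $0$ their intersections with $H$ have volumes summing to at least $cta^2$.

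Fix an outcome with both properties. Enlarge the copies to $Ra$-neighbourhoods of segments of a common constant length, and dilate so that they become tubes in the unit ball. Since $L=a^{-o(1)}$, Fact~\ref{fact:wz} gives
\[
\vol(H)\ge a^{o(1)}ta^2\ge\sigma^{o(1)}/\Lambda.
\]
This contradicts~\eqref{eq:smallH}.
\end{proof}

\subsection{Zooming in}

The induction steps will show that, in any counterexample, the samples reveal part of the plank.

\begin{definition}[Hint]
Let $K=(M,S)$ be a normalized $\gamma$-counterexample. A \emph{hint at scale $\rho$} consists of a nonzero orthogonal projection $P_K$ of $\R^2$ that is a function of $K$ alone, a listable pair of matrices $(P,\widehat N)$, and a substantial event on which $f(X)\gtrsim\sigma^{-\gamma}\Lambda$ and
\[
\|P-P_K\|\le\rho,\qquad\|PS^{1/2}\|\le\rho,\qquad\|PM-\widehat N\|\le\rho.
\]
\end{definition}

\begin{lemma}[Zooming]\label{lem:zoom}
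Suppose that for every $\gamma>0$ there is $t>0$ such that every normalized $\gamma$-counterexample to $\St(k,m)$ has, along a subsequence, a hint at scale $\sigma^t$. Then $\St(k,m)$ holds.
\end{lemma}
\begin{proof}
Take a normalized $\gamma$-counterexample with a hint at scale $\rho=\sigma^t$. Round $P_K$ to the nearest member $P'$ of a fixed maximal $\rho$-separated set of nonzero orthogonal projections. Round the entries of $P'M$ to multiples of $\rho$, obtaining $N'$. For a large constant $C$, let
\[
Z\coloneqq\big(N',\ C(\rho^2P'+I-P')\big)
\]
if $K\sqsubseteq Z$ holds for this plank, and let $Z\coloneqq *$ otherwise. Then $Z$ is a function of $K$, and $|Z|=O(\rho)$ when $Z\ne *$.

Recall that $\|M\|,\|S\|\le1$. On the event of the hint, we have $\|P'S^{1/2}\|\le3\rho$ and $\|P'(M-N')\|=O(\rho)$. So the matrix $D\coloneqq S+(M-N')(M-N')^\top$ satisfies $\|P'DP'\|=O(\rho^2)$ and $\|D\|=O(1)$. Since
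\[
D\preceq2P'DP'+2(I-P')D(I-P'),
\]
we get $Z\ne *$. On the same event, $(P',N')$ is within $O(\rho)$ of $(P,\widehat N)$. Each value of the latter pair leaves $O(1)$ possibilities for $Z$, so $Z$ is listable on the event.

Apply Lemma~\ref{lem:restrict}, and rescale by the resulting value of $Z$. We obtain a normalized $\gamma$-counterexample, with the same $\gamma$, in which the least value of $|K|$ has grown by a factor of at least $\sigma^{-t/2}$. Initially $|K|\ge\sigma^C$, and normalized planks have $|K|\le1$. So a bounded number of repetitions gives a contradiction.
\end{proof}

\subsection{More covariates and more samples}

\begin{proposition}\label{prop:induct}
\textup{(a)} For $k\ge2$, $\St(k-1,1)$ implies $\St(k,1)$. \quad
\textup{(b)} For $m\ge2$, $\St(k,m-1)$ implies $\St(k,m)$.
\end{proposition}
\begin{proof}
We prove both parts together, with $m=1$ in (a). Take a normalized $\gamma$-counterexample $K=(M,S)$, and put $r\coloneqq\sigma^{\gamma/(10m)}$. By Lemma~\ref{lem:zoom}, it suffices to find a hint at scale $\sqrt r$. We pass to subsequences freely.

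\paragraph{Two views in part (a).} Let $u_1,u_2$ be uniform unit vectors in $\R^k$, independent of each other and of $(K,X)$, where $X=(y,z)$. Let $h_i\coloneqq u_i\cdot y$ and $\omega_i\coloneqq(u_i,h_i)$. Write $y=h_iu_i+O_iy_i$, where the columns of $O_i$ form an orthonormal basis of $u_i^\perp$ determined by $u_i$. Then
\[
\hat y=J_i\hat y_i,\qquad\text{where}\quad J_i\coloneqq\begin{pmatrix}O_i&h_iu_i\\0&1\end{pmatrix}.
\]
Given $\omega_i$, the pair $(y_i,z)$ is a sample from the plank $(MJ_i,S)$, which has $k-1$ covariates. Its marginal density equals $f(X)$, since $K$ is independent of $\omega_i$. We have $(MJ_i,S)\sqsubseteq(0,(1+h_i^2)I)$, so this plank is admissible whenever $|h_i|\le L$, an event whose probability tends to $1$. Lemma~\ref{lem:group} gives listable planks $W_i=W(K,\omega_i)=(N_i,F_i)$ with
\begin{equation}\label{eq:viewa}
(MJ_i,S)\sqsubseteq W_i,\qquad f(X)\approx\pi(W_i\mid\omega_i)/|W_i|.
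\end{equation}

\paragraph{Two views in part (b).} For $i=1,2$, let $\omega_i\coloneqq X_i$, and let $X_{-i}$ denote the other $m-1$ samples. Applying Lemma~\ref{lem:group} conditionally on $X_i$ gives listable planks $W_i=W(K,\omega_i)=(N_i,F_i)$ with
\begin{equation}\label{eq:viewb}
K\sqsubseteq W_i,\qquad f(X_{-i}\mid X_i)\approx\pi(W_i\mid X_i)/|W_i|^{m-1}.
\end{equation}

\paragraph{Making the views alike.} In both parts, the function $W(K,\omega)$ is the same for the two views. There is also a single function $\Phi$ with $f(X)\approx\Phi(K,\omega_i)$ for $i=1,2$; in (b), multiply~\eqref{eq:viewb} by $f(X_i)$.

In (b), the views are i.i.d.\ given $K$. In (a), they are independent of $K$ and identically distributed. Their joint law does not depend on $\sigma$, and it has the same null sets as the product of its marginals, because $(h_1,h_2)$ is a nondegenerate Gaussian whenever $u_1\ne\pm u_2$. Hence, in deciding whether the probability of an event determined by $(K,\omega_1,\omega_2)$ tends to $0$, we may treat the views as i.i.d.\ given $K$ in both parts.

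Since $K$ is a counterexample, there is a substantial set $\cS$ of pairs $(K,\omega)$ on which $\Phi(K,\omega)\ge\sigma^{-\gamma+o(1)}\Lambda$. For $W(K,\omega)=(N,F)$, let $w\le l$ be the square roots of the eigenvalues of $F$. Let $P(K,\omega)$ be the identity if $l\le r$, and otherwise the projection onto a unit eigenvector $\xi$ for $w^2$. We attach a subscript $i$ to these objects for the view $\omega_i$.

After shrinking $\cS$ while keeping it substantial, we may assume that $w\ge r^2$ throughout $\cS$, or that $w<r^2$ throughout $\cS$. In the second case, we may likewise assume that $l\le r$ throughout, or that $l>r$ throughout. If $l\le r$, set $P_K\coloneqq I$. If $l>r$, consider
\[
\sup_{K\mapsto P_K}\ \Pr\big[(K,\omega)\in\cS,\ \|P(K,\omega)-P_K\|\le r\big],
\]
where $P_K$ ranges over rank-one orthogonal projections. If this is bounded away from $0$, choose a map that nearly attains it and shrink $\cS$ to the event displayed. If it tends to $0$, then conditioning on $(K,\omega_2)$ shows that $\Pr[(K,\omega_1)\in\cS,\ \|P_1-P_2\|\le r]\to0$.

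By Jensen's inequality, the event that both $(K,\omega_i)$ lie in $\cS$ is substantial. We have thus found a substantial event on which
\begin{equation}\label{eq:heavy}
f(X)\gtrsim\sigma^{-\gamma}\Lambda\ge r^{-10m},
\end{equation}
and throughout which one of the following three cases holds.

\paragraph{Case 1: wide views,} meaning $w_1,w_2\ge r^2$. Then $|W_i|\ge r^4$. In (a), \eqref{eq:viewa} gives $f(X)\lesssim r^{-4}$. In (b), \eqref{eq:viewb} gives $f(X_{-i}\mid X_i)\lesssim r^{-4(m-1)}$ for $i=1,2$. By~\eqref{eq:inside} and~\eqref{eq:markov},
\[
f(X_1)\lesssim f(X_1)\prod_{i\ge3}\varphi_U(X_i)\lesssim f(X_{-2}\mid X_2).
\]
So $f(X)=f(X_1)f(X_{-1}\mid X_1)\lesssim r^{-8(m-1)}$. In both parts this contradicts~\eqref{eq:heavy}.

\paragraph{Case 2: aligned views,} meaning $\|P_i-P_K\|\le r$ and $\|P_iF_i^{1/2}\|\le r$ for $i=1,2$. Since $S\preceq F_1$, we have $\|P_1S^{1/2}\|\le r$. In (b), we also have $\|P_1(M-N_1)\|\le r$, so $(P_1,P_1N_1)$ is a hint.

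In (a), we have $\|P_i(MJ_i-N_i)\|\le r$. The matrix $J\coloneqq[J_1\ J_2]$ almost surely has rank $k+1$, so its pseudoinverse satisfies $JJ^+=I$. Put $\widehat N\coloneqq[P_1N_1\ \ P_2N_2]J^+$. Using $\|P_1-P_2\|\le2r$ and $\|M\|\le1$, we get
\[
\|P_1M-\widehat N\|\le2r(1+\|J\|)\|J^+\|.
\]
The law of $J$ does not depend on $\sigma$, so the right side is at most $\sqrt r$ with probability tending to $1$. Hence $(P_1,\widehat N)$ is a hint.

\paragraph{Case 3: transverse views,} meaning $w_i<r^2$ and $l_i>r$ for $i=1,2$, and $|\det(\xi_1,\xi_2)|=\|P_1-P_2\|>r$.

In (b), we have $|S^{1/2}\xi_i|\le r^2$ and $|(M-N_i)^\top\xi_i|\le r^2$. Let $\widehat N$ solve $\xi_i^\top\widehat N=\xi_i^\top N_i$ for $i=1,2$. The matrix with rows $\xi_1^\top,\xi_2^\top$ has an inverse of norm at most $\sqrt2/r$. So $\|S^{1/2}\|\le2r$ and $\|M-\widehat N\|\le2r$. Thus $(I,\widehat N)$ is a hint, with $P_K=I$.

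In (a), the two planks confine $z$ to the intersection of two strips. Let $\psi$ be the standard normal density. Given $(y,u_1,u_2)$, consider the function
\[
g(W_1,W_2,z)\coloneqq|\det(\xi_1,\xi_2)|\prod_{i=1}^2\frac{\pi(W_i\mid\omega_i)}{w_i}\,\psi\!\left(\frac{\xi_i\cdot(z-N_i\hat y_i)}{w_i}\right).
\]
Its integral over $z$, summed over $W_1$ and $W_2$, is at most $1$. The conditional density of $(W_1,W_2,z)$ is at most that of $z$, which is $f(X)$. So $g\lesssim f(X)$ by~\eqref{eq:markov}. By~\eqref{eq:viewa}, each argument of $\psi$ has second moment at most $1$, and $\pi(W_i\mid\omega_i)/w_i\approx l_if(X)$. On our event, therefore,
\[
f(X)\gtrsim g\gtrsim r\,\big(rf(X)\big)^2.
\]
This gives $f(X)\lesssim r^{-3}$, contradicting~\eqref{eq:heavy}.

\medskip
Every case that can occur produces a hint. This proves the proposition, and with it Theorem~\ref{thm:planks}.
\end{proof}

\section{Learners that match the packing bound}\label{sec:learners}

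We now turn Theorem~\ref{thm:planks} into short lists.

\begin{proposition}[Small discounted packing number$\implies$short lists]\label{prop:lists}
Fix $\alpha,\beta>0$ and $m\ge1$. Suppose that the family $(\cQ_\sigma)$ has at most two thin directions, or that $m\ge d-2$. Let $\cP\subseteq\cQ_\sigma$ be $\alpha$-separated. Then a randomized rule maps $m$ samples from any $q\in\cP$ to a list of at most $\sigma^{-o(1)}\Pack_m(\cQ_\sigma)$ members of $\cP$, which contains $q$ with probability at least $1-\beta$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2), given Proposition~\ref{prop:lists}]
Take $\alpha=0.01/m$ and $\beta=0.04$, and let $\cP$ be a maximal $\alpha$-separated subset of $\cQ_\sigma$. Every $q\in\cQ_\sigma$ is within $\alpha$ of some $q'\in\cP$, and then $\tv(q^m,q'^m)\le0.01$. So on samples from $q$, the list contains $q'$ with probability at least $0.95$. Apply Fact~\ref{fact:list}.
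\end{proof}

\subsection{Two thin directions}

\begin{proof}[Proof of Proposition~\ref{prop:lists} for two thin directions]
By padding (Lemma~\ref{lem:pad}), assume $d\ge3$, and put $k=d-2$. For each covariance in the family, the principal $k\times k$ minors sum to at least the product of the $k$ largest eigenvalues. So some $k$ coordinates have covariance $\succeq cI$. We split $\cP$ into $O(1)$ parts according to these coordinates, and will take the union of the lists for the parts.

Consider one part, still denoted $\cP$. Let $y$ be the chosen coordinates multiplied by $\frac12$, and let $z$ be the other two. Under $q\in\cP$, the density of $y$ is at most $C$ times the standard Gaussian density. The law of $z$ given $y$ is $\cN(M_q\hat y,S_q)$, where $\|M_q\|\le C$ and $\sigma^2I\preceq S_q\preceq I$. So the plank $K_q\coloneqq(M_q,S_q)$ has $|K_q|\asymp\vol(B_q)$, and $q$ is at most $C$ times the law of a sample from $K_q$.

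If $K_q\sqsubseteq W=(N,F)$, then $B_q$ lies in the convex body $\{|y|\le1,\ |F^{-1/2}(z-N\hat y)|\le3\}$, whose volume is $O(|W|)$. Since $\cP$ is a union of $O(1)$ packings, it follows that
\begin{equation}\label{eq:kraft}
\sum_{q\in\cP:\ K_q\sqsubseteq W}\left(\frac{|K_q|}{|W|}\right)^m\le A\coloneqq C\Pack_m(\cQ_\sigma)\qquad\text{for every }W.
\end{equation}

Draw $q$ from any prior $\pi$ on $\cP$, and draw $X$ from the admissible random plank $K_q$. Let $W$ be given by Theorem~\ref{thm:planks} and Lemma~\ref{lem:group}. By~\eqref{eq:inside}, the posterior probability of the true $q$ is
\[
\frac{\pi(q)\prod_i\varphi_{K_q}(X_i)}{f(X)}\gtrsim\frac{\pi(q)}{\pi(W)}\left(\frac{|W|}{|K_q|}\right)^m\gtrsim\frac1A.
\]
The last step is~\eqref{eq:markov} for the law of $q$ given $W$, together with~\eqref{eq:kraft}. So the list of all members with posterior probability at least $\sigma^{o(1)}/A$ has size at most $\sigma^{-o(1)}A$, and misses $q$ with probability $o(1)$. This holds uniformly in the prior. If $X$ is drawn from $q$ itself, the failure probability grows by a factor of at most $C^m$.

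Thus, for small $\sigma$, every prior has a rule with this list size that fails with probability at most $\beta/2$. The set $\cP$ is finite, and the vectors of failure probabilities of randomized rules form a convex subset of $\R^{\cP}$. By the separating hyperplane theorem, one randomized rule fails with probability at most $\beta$ for every $q$.
\end{proof}

\subsection{Arbitrary classes with at least \texorpdfstring{$d-2$}{d-2} public samples}

The next lemma describes what a few samples reveal about a Gaussian. For matrices, $A\asymp A'$ means $cA'\preceq A\preceq CA'$.

\begin{lemma}[Partial localization]\label{lem:local}
Fix $\beta>0$ and $1\le s\le d$. Let $x_1,\dots,x_s$ be samples from $\cN(\mu,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let $D$ have columns $x_i-x_1$ for $2\le i\le s$, and let $\Pi$ project onto their orthogonal complement. With probability at least $1-\beta$,
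\[
|\Sigma^{-1/2}(x_1-\mu)|\le C,\qquad\Sigma+\lambda_sI\asymp DD^\top+\lambda_sI,\qquad\Sigma\asymp DD^\top+\Pi\Sigma\Pi.
\]
\end{lemma}
\begin{proof}
The first claim is immediate, as are the others when $s=1$. In an eigenbasis of $\Sigma$, write $D=\Sigma^{1/2}G$. The law of $G$ does not depend on $(\mu,\Sigma)$, and its top $(s-1)\times(s-1)$ block $G_1$ is almost surely invertible. So we may assume that $\|G\|,\|G_1^{-1}\|\le C$.

Let $\Sigma_0$ be $\Sigma$ with its $s-1$ largest eigenvalues set to zero. The matrix $H\coloneqq[G\ e_s\ \cdots\ e_d]$ is block triangular and bounded, with a bounded inverse. Hence
\[
\Sigma\asymp\Sigma^{1/2}HH^\top\Sigma^{1/2}=DD^\top+\Sigma_0.
\]
Since $\Sigma_0\preceq\lambda_sI$, this gives the second claim. It also gives $\Pi\Sigma\Pi\asymp\Pi\Sigma_0\Pi$. The $s-1$ singular values of $D$ are at least $c\sqrt{\lambda_{s-1}}$, so every vector $v$ satisfies
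\[
|\Sigma_0^{1/2}(I-\Pi)v|\le\sqrt{\lambda_s}\,|(I-\Pi)v|\le C|D^\top v|.
\]
Therefore $DD^\top+\Sigma_0\asymp DD^\top+\Pi\Sigma_0\Pi$, which gives the third claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lists} for $m\ge d-2$]
We may assume $d\ge3$, since otherwise there are at most two thin directions. Fix a maximal packing of the set of all nondegenerate Gaussians. For $q=\cN(\mu,\Sigma)\in\cP$, let $\lambda$ be $\lambda_{d-2}$ rounded up to a power of two. Let $Z(q)$ be a member of the fixed packing within distance $\frac15$ of $\cN(\mu,\Sigma+\lambda I)$.

Apply Lemma~\ref{lem:local} with $s=d-2$. With probability at least $1-\beta/2$, the Gaussian $Z(q)$ is $O(1)$-close to $\cN(x_1,DD^\top+\lambda I)$. There are $O(L)$ choices of $\lambda$. By Fact~\ref{fact:local}, the samples therefore determine $O(L)$ candidates for $Z(q)$.

Now fix a value $Z$, and apply an affine map that sends it to $\cN(0,I)$. Each $q$ with $Z(q)=Z$ becomes a Gaussian with bounded mean and with eigenvalues $\asymp\lambda_i/(\lambda_i+\lambda)$. These lie in $[c\sigma^2,C]$, and the first $d-2$ are at least $c$. So $\{q\in\cP:Z(q)=Z\}$ has at most two thin directions, with constants that do not depend on $Z$. Its discounted packing number is at most $\Pack_m(\cQ_\sigma)$. For each candidate $Z$, run the rule for two thin directions with failure probability $\beta/2$, and output the union of the lists.
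\end{proof}

\section{Applications}

\subsection{The value of each public sample}

The next result does not use Fact~\ref{fact:wz}.

\begin{theorem}[Trade-off for bounded Gaussians]\label{thm:full}
For $1\le m\le d-1$ and $\bar d\coloneqq d+1-m$,
\[
\lfloor\bar d^{\,2}/4\rfloor L-O(1)\le\eps\,n_m(\cG_\sigma)\le C_0\bar d^{\,2}L+O(1).
\]
For $m=d$, we have $\log L-O(1)\le\eps\,n_d(\cG_\sigma)\le C_0\log L+O(1)$.
\end{theorem}
\begin{proof}
For the upper bounds, apply Lemma~\ref{lem:local} with $s=m$ and $\beta=0.05$. The target is $O(1)$-close to $\cN(x_1,DD^\top+\Pi\Sigma\Pi)$. The only unknown in this expression is $\Pi\Sigma\Pi$, which on the range of $\Pi$ is a $\bar d\times\bar d$ matrix between $\sigma^2I$ and $I$. A grid of $(C/\sigma^2)^{\bar d^2}$ matrices approximates all of these within a factor of two. When $\bar d=1$, the $O(L)$ powers of two suffice. Facts~\ref{fact:local} and~\ref{fact:list} give the upper bounds.

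For the lower bounds we use Theorem~\ref{thm:main}(1), with $V$ a ball of constant radius. If $m\le d-1$, let $j=\lfloor\bar d/2\rfloor$. Take all $G(M,\sigma)$ with $j$ responses, where the entries of $M$ are multiples of $C_1\sigma$ in $[-1,1]$. They form a packing, so
\[
\Pack_m\ge c\,\sigma^{-j(d-j+1)}\sigma^{jm}=c\,\sigma^{-j(\bar d-j)}=c\,\sigma^{-\lfloor\bar d^2/4\rfloor}.
\]
If $m=d$, use the same construction with $j=1$ at every noise level $\tau=10^{-i}\in[\sigma,1]$, with spacing $C_1\tau$. The union over the levels is a packing. Each level contributes at least $c\tau^{-d}\tau^d=c$, so $\Pack_d\ge cL$.
\end{proof}

Letting $\sigma\to0$ shows that $d$ public samples do not suffice for unbounded Gaussians. This is the value of $m$ left undecided by~\cite{BKS22,BBCKS23}.

\subsection{Volumes of unions}

Short lists force the sets of typical samples to be nearly disjoint.

\begin{corollary}[Kakeya estimate for $m$-tuples]\label{cor:union}
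Let $\cP_\sigma\subseteq\cG_\sigma$ be packings, and let $m\ge1$. If they have at most two thin directions, or if $m\ge d-2$, then
\[
\vol\Big(\bigcup_{q\in\cP_\sigma}B_q^m\Big)\ge\frac{\sigma^{o(1)}}{\Pack_m(\cP_\sigma)}\sum_{q\in\cP_\sigma}\vol(B_q)^m.
\]
\end{corollary}
\begin{proof}
Let $\Omega$ be the union. The probability $q^m(B_q^m)$ is a constant, which we call $2\beta$. Let $\kappa_q(x)$ be the probability that the rule of Proposition~\ref{prop:lists} lists $q$ on input $x$. Then $\beta\vol(B_q)^m\le C\int_\Omega\kappa_q$. Sum over $q$, and use that $\sum_q\kappa_q$ is at most the list size.
\end{proof}

Conversely, the statement about private samples cannot be proved without proving a Kakeya theorem.

\begin{proposition}[Tightness$\implies$Kakeya]\label{prop:kakeya}
The case $d=3$, $m=1$, $j=2$ of Theorem~\ref{thm:main}(2), with any constant in place of $C_0$, implies that every compact set in $\R^3$ containing a unit segment in every direction has Minkowski dimension $3$.
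\end{proposition}
\begin{proof}
Choose $\asymp\sigma^{-2}$ of the segments, with directions that are $C\sigma$-separated. At the midpoint of each, place a Gaussian with standard deviation $\frac1{10}$ along the segment and $\sigma$ across it. For large $C$, these form a packing $\cP$. A box of dimensions $a\times b\times O(1)$, with $a,b\ge\sigma$, contains segments of constant length in only $O(ab/\sigma^2)$ of the chosen directions. By John's theorem, $\Pack_1(\cP)=O(1)$, and so $\eps\,n_1(\cP)=o(L)$.

The $5\sigma$-neighbourhood $\Omega$ of the set has probability at least $\frac12$ under every $q\in\cP$. Since $\sum_q\vol(B_q)\asymp1$, Lemma~\ref{lem:lower} gives $\vol(\Omega)\ge\sigma^{o(1)}$.
\end{proof}

\section{Lower bounds beyond packing}\label{sec:lower}

It remains to prove Theorem~\ref{thm:main}(3). By Lemma~\ref{lem:pad}, we may assume $d=m+3$. Both constructions consist of Gaussians $G(M,\sigma)$ with $m$ covariates and three responses. If a convex body $V$ contains the ellipsoid of one of them, then the cross-section $V_0\subseteq\R^3$ of Lemma~\ref{lem:section} contains the ball of radius $\sigma$ about the origin. To prove $\Pack_m=O(1)$, it is enough to show that
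\begin{equation}\label{eq:count}
\#\{q:B_q\subseteq V\}\le C\big(\vol(V_0)/\sigma^3\big)^m.
\end{equation}

\begin{proposition}[Symmetric coefficients]
For $m\ge2$ and $d=m+3$, some family with three thin directions has $\Pack_m=O(1)$ and $\eps\,n_m\ge L-O(1)$.
\end{proposition}
\begin{proof}
Let $\cL$ be the space of $3\times(m+1)$ matrices whose left $3\times3$ block is symmetric. It has dimension $3m$. Take all $G(M,\sigma)$ such that $M\in\cL$ has entries that are multiples of $C_1\sigma$ in $[-1,1]$. This is a packing of size $\asymp\sigma^{-3m}$, so $\sum_q\vol(B_q)^m\asymp1$.

\emph{The samples lie in a small set.} Given $y_1,\dots,y_m\in\R^m$, choose $u\ne0$ orthogonal to every $\hat y_i$. Let $v$ consist of the first three coordinates of $u$, or be any nonzero vector if these vanish. Then $vu^\top$ is a nonzero member of $\cL$ that annihilates every $\hat y_i$. So the image of the linear map $M\mapsto(M\hat y_i)_{i\le m}$ from $\cL$ to $\R^{3m}$ is a proper subspace.

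Let $\Omega$ consist of the tuples with all coordinates bounded by a large constant $R$, whose responses are within $R\sigma$ of this subspace. It has volume $O(\sigma)$, and probability at least $\frac12$ under each $q^m$. Lemma~\ref{lem:lower} gives $e^{\eps n_m}\ge c/\sigma$.

\emph{No convex body is crowded.} Let $s_1\ge s_2\ge s_3$ be the semi-axes of the John ellipsoid of $V_0$. Suppose that a symmetric $3\times3$ matrix has its columns in $CV_0$. In the basis given by the axes, its $(i,i')$ entry is then $O(\min\{s_i,s_{i'}\})$. So these matrices form a set of volume $O(s_1s_2^2s_3^3)=O(\vol(V_0)^2)$.

It follows that the members of $\cL$ with all columns in $CV_0$ have volume $O(\vol(V_0)^m)$. By Lemma~\ref{lem:section}, and since $V_0$ contains the ball of radius $\sigma$, a translate of this set contains the grid cell of every $M$ counted in~\eqref{eq:count}. Each cell has volume $\asymp\sigma^{3m}$, which proves~\eqref{eq:count}.
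\end{proof}

\begin{proposition}[Lines on a quadric]\label{prop:quadric}
For $m=1$ and $d=4$, some family with three thin directions has $\Pack_1=O(1)$ and $\eps\,n_1\ge L/2-O(1)$.
\end{proposition}
\begin{proof}
Let $h\coloneqq\sigma^{3/4}$. Let $a,b\in[0,1]$ range over multiples of $h$, and let $t\in[0,1]$ range over multiples of $C_1\sigma$. Take the Gaussians $G(M,\sigma)$ with
\[
M\hat y=u_0+yu_1,\qquad u_0\coloneqq(a^2,\ ab-t,\ a),\qquad u_1\coloneqq(ab+t,\ b^2,\ b).
\]
For small $\sigma$ they form a packing of size $\asymp\sigma^{-5/2}$, so $\sum_q\vol(B_q)\asymp\sigma^{1/2}$.

\emph{The samples lie in a small set.} Every point $z=M\hat y$ satisfies $z_1+yz_2=z_3^2$. So for a large constant $R$, the set
\[
\Omega\coloneqq\{|y|,|z|\le R,\ |z_1+yz_2-z_3^2|\le R\sigma\}
\]
has probability at least $\frac12$ under each $q$. Its volume is $O(\sigma)$, and Lemma~\ref{lem:lower} gives $e^{\eps n_1}\ge c\sigma^{-1/2}$.

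\emph{No convex body is crowded.} Consider the triples $(a,b,t)$ counted in~\eqref{eq:count}. Let $k$ be the larger of the number of distinct values of $a$ and the number of distinct values of $b$. Let $\ell$ be the largest number of triples with the same $(a,b)$. There are at most $k^2\ell$ triples.

Apply Lemma~\ref{lem:section} to the extreme triples among $\ell$ that share $(a,b)$.If $\ell=1$, use the ball of radius $\sigma$ instead. Either way, $V_0$ contains $c\ell\sigma e_1$ and $c\ell\sigma e_2$. Hence $\vol(V_0)\ge c\ell^2\sigma^3$, which proves~\eqref{eq:count} when $k\le2$.

Suppose that $k\ge3$ and that $a$ takes $k$ values. (The case of $b$ is the same, with $u_1$ in place of $u_0$ and the first two coordinates exchanged.) Choose three triples whose values of $a$ are pairwise at least $ckh$ apart, and let $u_0,u_0',u_0''$ be the corresponding vectors. Their differences lie in $2V_0$, so
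\begin{align*}
\vol(V_0)&\ge c\,|\det(\ell\sigma e_1,\ \ell\sigma e_2,\ u_0'-u_0)|\ge c\,(\ell\sigma)^2kh,\\
\vol(V_0)&\ge c\,|\det(\ell\sigma e_2,\ u_0'-u_0,\ u_0''-u_0)|\ge c\,\ell\sigma(kh)^3,
\end{align*}
where the second line is a Vandermonde determinant. Taking the geometric mean gives
\[
\vol(V_0)\ge c\,(kh)^2(\ell\sigma)^{3/2}\ge c\,k^2\ell\sigma^3.
\]
This proves~\eqref{eq:count}, and completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
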